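# Exponential Sample Complexity of Disentangling with Geometric Inductive Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Niu and Zhang proved that a data manifold determines its β-structure decoder, whose latent directions are parallel transported along one another. We show that this guarantee can require exponentially many samples. We consider unit-speed β-structure decoders from $[0,r]^K$ to $\mathbb R^D$ with bounded derivatives and small distortion $\varepsilon$, where $K\ge2$, $D\ge K+6$ and $r\ge C/\varepsilon$. We construct two such decoders whose manifolds are $e^{-c\varepsilon r}$ apart, while their latents differ by a shear of relative size $c\varepsilon^2$. For data uniform on the manifold, the minimax error in ordering samples by their factors is $\Theta(\varepsilon^2)$ at every sample size between $(r/\varepsilon)^C$ and $e^{c\varepsilon r}$. For fixed $\varepsilon$, leaving this plateau takes $e^{\Theta(r)}$ samples. The additive and orthogonal subclasses need only polynomially many. The latents in our examples are nearly, but not exactly, independent.

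## 1 Introduction

Unsupervised disentangling seeks the generative factors of unlabelled data, and it cannot succeed without assumptions (Locatello et al. 2019). Pan, Niu and Zhang (2023) proposed two geometric assumptions on a decoder with latent space $[0,r]^K$. The *α-structure* asks the decoder to be additive. The weaker *β-structure* asks each latent direction to be parallel along the others. They proved that both are identifiable, and argued that the flexibility of the second makes it better suited to real data.

These theorems compare decoders with exactly the same image, whereas samples reveal the image only approximately. The natural improvement would be a finite-sample theorem. If second derivatives are normalized to be at most one, then $r$ is the size of the manifold relative to the scale on which it bends. For fixed $K$, the manifold itself can be learned from a number of samples polynomial in $r$.

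We show that for β-structures the factors cannot. The obstruction appears with two factors, noiseless samples, and smooth, nearly isometric decoders in $\mathbb R^8$. Small ripples in the manifold amplify an exponentially small change at its boundary into a macroscopic change of the latents. For unit-speed, nearly isometric decoders, we also prove upper bounds that match both the size of the error and the exponential dependence on $r$. The α-structure has no such obstruction.

Sec. 2 states the results, and Sec. 3 gives the construction. Sec. 4 discusses earlier work, Sec. 5 derives the statistical lower bounds, and Sec. 6 concludes. The remaining proofs are in the supplementary material after the references.

## 2 Quantitative Identifiability

Let $\mathcal Z=[0,r]^K$. A *decoder* is a smooth injective immersion $f$ of a neighbourhood of $\mathcal Z$ into $\mathbb R^D$. Its manifold is $\mathcal M_f=f(\mathcal Z)$. It has *β-structure* if $\nabla_{\partial_i}\partial_j=0$ on $\mathcal M_f$ for $i\ne j$, where $\nabla$ is the Levi-Civita connection. Equivalently, $\partial_i\partial_jf$ is normal to $\mathcal M_f$. It has *α-structure* if $\partial_i\partial_jf=0$ for $i\ne j$.

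**Notations** We fix integers $K\ge2$ and $k\ge3$. Positive constants $c,C,c_0,\varepsilon_0$, and those implicit in $O(\cdot)$, depend only on $K$ and $k$. The values of $c$ and $C$ may change between lines. We write $f_i=\partial_if$, $J_f$ for the Jacobian, $d_H$ for Hausdorff distance, and $\mu_f$ for the normalized volume on $\mathcal M_f$.

**Definition 1** (regular decoders). *The class $\Theta_\beta=\Theta_\beta(r,\varepsilon)$ consists of the β-structure decoders that satisfy the following on $\mathcal Z$:*

1. *$|f_j|=1$ for every $j$;*
2. *$(1-\varepsilon)|z-z'|\le|f(z)-f(z')|\le(1+\varepsilon)|z-z'|$;*
3. *all derivatives of orders $2,\dots,k$ have norm at most $1$.*

*Its subclass with α-structure is $\Theta_\alpha$. Its subclass with orthogonal Jacobian columns is $\Theta_\perp$.*

In a β-structure, $|f_j|$ depends only on $z^j$, so the first condition measures each factor by arc length. With this normalization, $\Theta_\perp$ corresponds to the constraint in the GDRAE model of Pan et al. (their Prop. 2).

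For $f\in\Theta_\beta$, the matrix $J_f^\top J_f-I$ has zero diagonal and norm $O(\varepsilon)$. Hence the latent density of $\mu_f$ is $1+O(\varepsilon^2)$ times the uniform density.

**Error Definition** An error measure should ignore permutations and monotone changes of the individual latents. We therefore count wrongly ordered pairs, as in Kendall's rank distance.

**Definition 2** (rank error). *For encoders $h,h'$ with values in $\mathbb R^K$ and independent $x,x'\sim\mu$, let*

$$d^0_\mu(h,h')=\max_j\Pr\big[\operatorname{sgn}(h^j(x)-h^j(x'))\ne\operatorname{sgn}(h'^j(x)-h'^j(x'))\big].$$

*Let $d_\mu(h,h')=\min_Pd^0_\mu(h,Ph')$, where $P$ ranges over signed permutation matrices. The minimax error of a class $\Theta$ is*

$$R_n(\Theta)=\inf_{\hat h}\sup_{f\in\Theta}\mathbb E\,d_{\mu_f}(\hat h,f^{-1}),$$

*where $\hat h$ is any encoder computed from $n$ independent samples of $\mu_f$.*

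Both $d_\mu^0$ and $d_\mu$ are pseudometrics. An uninformative ordering has error $1/2$.

### 2.1 Instability

The first theorem hides an arbitrary gentle deformation of two latents behind an exponentially small change of the data. A planar vector field is understood to act on the first two coordinates.

**Theorem 1** (hidden deformations). *Let $D\ge K+6$, $0<\varepsilon\le\varepsilon_0$ and $r\ge C/\varepsilon$. Put $\eta=c_0\varepsilon$ and $\delta=\eta e^{-\eta r/4}$. Let $V:\mathbb R^2\to\mathbb R^2$ be 1-Lipschitz and zero outside $[\frac14,\frac34]^2$. There are a smooth embedding $f:\mathbb R^K\to\mathbb R^D$ and a diffeomorphism $T$ of $\mathbb R^K$, acting only on the first two coordinates, such that:*

1. *both $f$ and $g=f\circ T$ belong to $\Theta_\beta(r,\varepsilon)$;*
2. *$|T(w)-w-\eta^2rV(w/r)|\le C\eta$ for all $w$;*
3. *$d_H(\mathcal M_f,\mathcal M_g)\le C\delta$ and $\mathrm{TV}(\mu_f,\mu_g)\le C\delta/r$;*
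4. *some decoder $\tilde g$ has $\mathcal M_{\tilde g}=\mathcal M_f$ and $\|\tilde g-g\|_{C^2(\mathcal Z)}\le C\delta$.*

The last item matters even with infinite data. The decoder $\tilde g$ maps the cube bijectively onto the true manifold, and it violates the β-structure equations by only $O(\delta)$. A training penalty must therefore enforce those equations to exponential precision to exclude it.

### 2.2 Matching Bounds

**Theorem 2** (stability). *Let $\varepsilon\le\varepsilon_0$, $r\ge1$ and $f,g\in\Theta_\beta(r,\varepsilon)$. If $d_H(\mathcal M_f,\mathcal M_g)\le\delta\le1$, then some symmetry $\sigma$ of the cube satisfies*

$$\frac1r\sup_{\mathcal Z}|f-g\circ\sigma|\le C\min\{\varepsilon^2+\delta^{1/3},\ e^{Cr}\delta^{1/3}\}.$$

*If both decoders are in $\Theta_\alpha$, or both are in $\Theta_\perp$, the bound improves to $C\delta^{1/3}$.*

**Theorem 3** (sample complexity). *Let $D\ge K+6$, $0<\varepsilon\le\varepsilon_0$ and $r\ge C/\varepsilon$. Then*

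$$R_n(\Theta_\beta)\ge c\varepsilon^2\qquad\text{for all }n\le e^{c\varepsilon r}.\tag{1}$$

*For $n\ge2$ and $\delta_n=r(\log n/n)^{1/K}$,*

$$R_n(\Theta_\beta)\le C\min\{\varepsilon^2+\delta_n^{1/3},\ e^{Cr}\delta_n^{1/3}\},\qquad R_n(\Theta_\alpha),\ R_n(\Theta_\perp)\le C\delta_n^{1/3}.\tag{2}$$

Thus $R_n(\Theta_\beta)$ reaches order $\varepsilon^2$ after $(r/\varepsilon)^C$ samples and stays there until $e^{c\varepsilon r}$ samples. It falls below the level in (1) after $e^{Cr}$ samples.

If the data need not be uniform, the error is large however small $\varepsilon$ is.

**Corollary 1.** *Let $D\ge K+6$, $0<\varepsilon\le\varepsilon_0$, $0<\vartheta<\frac12$ and $r\ge C/(\vartheta\varepsilon)$. Allow every data law whose latent density lies between $c\vartheta$ and $C/(\vartheta\varepsilon^2)$ times the uniform density. Then the minimax rank error over $\Theta_\beta$ is at least $\frac14-C\vartheta$ for all $n\le e^{c\varepsilon r}$.*

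## 3 The Construction

This section proves Thm. 1 from two propositions. It suffices to take $K=2$ and $D=8$, since further latents can be copied to additional output coordinates.

**Two Decoders on One Surface** When $K=2$, unit speed implies β-structure, because $2f_{12}\cdot f_1=\partial_2|f_1|^2$ and $2f_{12}\cdot f_2=\partial_1|f_2|^2$. We give $f$ the metric

$$G=(dz^1)^2+(dz^2)^2+2\bar\gamma(z)\,dz^1dz^2.$$

Write $w=(s,t)$, $T(w)=w+(a,b)$ and $\gamma=\bar\gamma\circ T$. Solving $|T_s|_G=|T_t|_G=1$ shows that $f\circ T$ also has unit speed if

$$a_s=\Phi(\gamma,b_s),\quad b_t=\Phi(\gamma,a_t),\qquad\Phi(\gamma,p)=-\gamma p+\sqrt{1-(1-\gamma^2)p^2}-1.\tag{3}$$

We treat $\gamma$ as a control. Dividing $a$ and $b$ by an amplitude $E$ replaces $\Phi$ by

$$\Phi_E(\gamma,p)=\frac{\Phi(\gamma,Ep)}{E}=-\gamma p-\frac{E(1-\gamma^2)p^2}{1+\sqrt{1-E^2(1-\gamma^2)p^2}}.\tag{4}$$

This is smooth through $E=0$, which keeps our estimates uniform at exponentially small amplitudes.

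For intuition, take crossing waves $a\approx E\sin t$ and $b\approx E\sin s$. The control $\gamma=-2\eta\cos s\sin t$ gives $a_s\approx\eta a$ on average, however small $E$ is. The waves can thus grow exponentially, and once they are large they can carry a macroscopic displacement. We need an exact solution that also decays towards all four sides of the square. We build it one unit cell at a time.

**Edge Data** Let $I_0=[0,\frac18]\cup[\frac78,1]$ and $m=k+1$. Let $\mathcal X$ be the Banach space of functions $y$ on $[0,1]^2$ such that:

- $\partial_s^i\partial_t^jy$ is continuous for all $i,j\le m$;
- $y_s=0$ for $s\in I_0$, and $y_t=0$ for $t\in I_0$.

Fix a smooth $\psi$ supported in $[\frac18,\frac12]$ with $\int\psi'^2=1$. Fix a smooth nondecreasing $\theta$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac78,1]$.

Consider a horizontal unit edge $e$ with amplitude $E_e>0$ and endpoint values $(a_0,b_0)$ and $(a_1,b_1)$. On it we prescribe

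$$b=b_0+(b_1-b_0)\theta+E_e\psi,\qquad\gamma=\kappa\psi',\qquad a(s)=a_0+\int_0^s\Phi(\gamma,b').\tag{5}$$

We choose $\kappa$ so that $a(1)=a_1$, which means

$$\int_0^1\Phi_{E_e}\Big(\kappa\psi',\ \psi'+\frac{b_1-b_0}{E_e}\theta'\Big)\,ds=\frac{a_1-a_0}{E_e}.$$

Regard $E_e$ and the two quotients as independent parameters. When they vanish, the equation is $-\kappa=0$. So for small parameters it defines $\kappa$ as a smooth function vanishing at the origin. On vertical edges we exchange $(a,s)$ with $(b,t)$.

**Proposition 1** (filling a cell). *Assign values to the corners of $[0,1]^2$, with $(a_0,b_0)$ at the origin, and amplitudes $E_e$ to its edges. Given $E>0$, let $\lambda\in\mathbb R^{11}$ list $E$, the four numbers $\log(E_e/E)$, and the differences between the other corner values and $(a_0,b_0)$, divided by $E$. If $|\lambda|\le c$, then (3) has a $C^\infty$ solution $a,b,\gamma\in\mathcal X$ with the prescribed data on all four edges, and*

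$$\Big\|\frac{a-a_0}{E}-\psi(t)\Big\|_{\mathcal X}+\Big\|\frac{b-b_0}{E}-\psi(s)\Big\|_{\mathcal X}+\|\gamma\|_{\mathcal X}\le C|\lambda|.$$

This is the main step, proved in Supplement A. Two adjacent edges and $\gamma$ already determine the solution, so $\gamma$ must steer it exactly to the other two edges. The linearized steering problem has a one-dimensional obstruction, which we remove at second order.

**Realizing the Metric** Let $W(z)=(e^{iz^1},e^{iz^2},e^{i(z^1+z^2)})\in\mathbb R^6$. Its induced metric is $G_0=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The next statement is the perturbation theorem of Günther (1989), with constants uniform over the plane. Supplement B recalls his argument in this form.

**Proposition 2.** *Let $A$ be a smooth, compactly supported symmetric matrix field on $\mathbb R^2$ with $\|A\|_{C^{k+1}}\le c$. Then there is a smooth $y:\mathbb R^2\to\mathbb R^6$ with $\|y\|_{C^k}\le C\|A\|_{C^{k+1}}$ such that $W+y$ induces the metric $G_0+A$.*

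**The Overall Construction** Put $Q=[r/4,3r/4]^2$ and

$$E(w)=\eta\exp(-\eta\operatorname{dist}(w,Q)).$$

Give each lattice point $w\in\mathbb Z^2$ the value $\eta^2rV(w/r)$. Give each edge and each cell the amplitude $E$ at its centre.

In every cell, $E\le\eta$ and $|\log(E_e/E)|\le\eta$. Corner values differ by at most $\sqrt2\eta^2$, and they all vanish unless the cell meets $Q$, in which case $E\ge\eta/2$. Hence $|\lambda|\le C\eta$, and Prop. 1 applies to every cell.

Neighbouring solutions agree on their common edge and are independent of the normal variable near it. They therefore form a smooth solution of (3) on $\mathbb R^2$. The displacement $X=(a,b)$ satisfies

$$|X(w)-\eta^2rV(w/r)|\le C\eta,\qquad\|\gamma\|_{C^m}\le C\eta,$$

and its derivatives of orders $1,\dots,m$ are $O(E(w))$. In particular, $T=\mathrm{id}+X$ is a diffeomorphism that changes distances by factors $1+O(\eta)$, and item 2 holds. Within distance $1$ of $\partial\mathcal Z$ the corner values vanish, so $X$ has $C^m$ norm $O(\delta)$ there.

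By comparing the winding numbers of $\partial\mathcal Z$ and $T(\partial\mathcal Z)$, we obtain

$$\mathcal Z\,\triangle\,T(\mathcal Z)\subset\{z:\operatorname{dist}(z,\partial\mathcal Z)\le C\delta\}.\tag{6}$$

Let $\bar\gamma$ be $\gamma\circ T^{-1}$ times a cutoff that equals $1$ on $[-1,r+1]^2$ and has bounded derivatives. Put $\varrho^2=\varepsilon/6$, $A_{11}=A_{22}=0$ and $A_{12}=\bar\gamma/\varrho^2$. Then $\|A\|_{C^{k+1}}\le Cc_0$, so Prop. 2 applies when $c_0$ is small. Define

$$f(z)=\big((I-\varrho^2G_0)^{1/2}z,\ \varrho(W+y)(z)\big)\in\mathbb R^8.$$

Its metric is $G$, so it is $(1+C\eta)$-Lipschitz. Its first component gives $|f(z)-f(z')|\ge(1-\varepsilon/2)|z-z'|$. Its derivatives of orders $2,\dots,k$ are $O(\sqrt\varepsilon)$, as are those of $g=f\circ T$. Both maps have unit speed on $\mathcal Z$. For small $c_0$ and $\varepsilon_0$, this proves item 1.

The set in (6) has area $O(r\delta)$, and $\mu_f,\mu_g$ are normalized restrictions of the volume of $f(\mathbb R^2)$. Together with the bound on $X$ along $\partial\mathcal Z$, this gives item 3.

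Finally, take a cutoff $\chi$ with bounded derivatives, supported in the interior of $\mathcal Z$ and equal to $1$ at points of $\mathcal Z$ at distance at least $1$ from $\partial\mathcal Z$. Then $\mathrm{id}+\chi X$ is a diffeomorphism preserving $\mathcal Z$, and it is $O(\delta)$-close to $T$ in $C^2(\mathcal Z)$. So $\tilde g=f\circ(\mathrm{id}+\chi X)$ satisfies item 4. ∎

## 4 Related Work

**Connection to Identifiability Theory** The closest work is Pan et al. (2023), whose theorems treat the case $\delta=0$. Exact identifiability is also known for sufficiently nonlinear additive decoders (Lachapelle et al. 2023), and for local isometries with independent non-Gaussian latents (Horan, Richardson and Weiss 2021).

For nearly isometric decoders, Buchholz and Schölkopf (2024) recover the latents up to a rigid motion, with error linear in an integrated distortion. Nelson et al. (2026) give a uniform bound of order $\sqrt\varepsilon$. Both results concern the population distribution and do not assume β-structure. With β-structure, we obtain order $\varepsilon^2$ from polynomially many samples and prove it optimal.

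Buchholz and Schölkopf also observe that identifiability is brittle in classes dense among continuous maps. Our instability occurs within a class of bounded distortion and bounded derivatives. Finite-sample results for nonlinear ICA, under different assumptions, include Lyu and Fu (2022) and the polynomial lower bound of Jiang (2026). We know of no published sample lower bound for β-structures.

**Connection to Chebyshev Nets** On a surface, a β-structure is classically called a Chebyshev net; see Marvan (2024) for the equivalent definitions. Constructing a net from two crossing curves is standard, and global existence is studied by Burago, Ivanov and Malev (2005), among others. The exponential upper bound in Thm. 2 applies the usual Grönwall argument to that construction. Thm. 1 shows that exponential growth occurs even when the entire boundary is observed.

**Connection to Oscillatory Constructions** Using oscillations to meet metric constraints goes back to Nash (1954). Oscillating coefficients are known to produce exponentially localized linear waves (Castro and Zuazua 2002). Removing a corank-one obstruction by an indefinite second variation is standard in control theory (Agrachev and Sachkov 2004). We borrow these ideas, Günther's embedding argument, and Le Cam's two-point method (Tsybakov 2009).

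## 5 A Hidden Shear

We now apply Thm. 1 to one deformation and prove (1) and Cor. 1.

Take $V(x)=(x^2-\frac12,0)$ on $[\frac38,\frac58]^2$, where $x^2$ is the second coordinate, and $V=0$ outside $(\frac14,\frac34)^2$. These data are 1-Lipschitz, so their first component has a 1-Lipschitz extension. When $(s,t)\in[\frac{3r}8,\frac{5r}8]^2$,

$$T^1(w)=s+\eta^2(t-r/2)+O(\eta),\qquad T^2(w)=t+O(\eta).\tag{7}$$

The encoders $f^{-1}$ and $g^{-1}$ are both defined on $f(\mathbb R^K)$. At the point $g(w)$ they take the values $T(w)$ and $w$.

Let $\mu$ and $\mu'$ be data laws for $f$ and $g$, at total variation distance $\tau$. Replacing one by the other changes rank errors by at most $2\tau$. Hence every encoder $h$ satisfies

$$d_\mu(h,f^{-1})+d_{\mu'}(h,g^{-1})\ge d_{\mu'}(f^{-1},g^{-1})-2\tau.$$

The two samples can be coupled to coincide with probability at least $1-n\tau$. So if $n\tau\le1$, every estimator has, under one of the two laws, expected error at least

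$$\tfrac12\big(d_{\mu'}(f^{-1},g^{-1})-2\tau\big)(1-n\tau).\tag{8}$$

In both applications below, $\tau\le C\delta/r$. Thus $n\tau\le C\eta/r$ for $n\le e^{\eta r/4}$.

*Proof of (1).* Take $\mu=\mu_f$ and $\mu'=\mu_g$. Consider pairs $w,w'$ in the region of (7) with

$$t-t'\ge r/8,\qquad 0<s'-s<\eta^2r/16.$$

Such pairs have probability at least $c\eta^2$. For them, $T^1(w)-T^1(w')\ge\eta^2r/16-C\eta>0$ once $\eta r$ exceeds a constant, although $s<s'$. Therefore $d^0_{\mu'}(f^{-1},g^{-1})\ge c\eta^2$.

Since $|T(w)-w|\le C\eta^2r$, this distance is also at most $C\eta^2$. For $P\ne I$, near-uniformity of the latents gives $d^0_{\mu'}(g^{-1},Pg^{-1})\ge\frac13$. By the triangle inequality, $P=I$ is the best matching. As $\tau\le C\eta^2/(\eta r)$, (8) is at least $c\eta^2$. ∎

*Proof of Corollary 1.* Let $\pi$ be the image under $g$ of the uniform law on the slab

$$\{w\in\mathcal Z:\ |s-r/2|\le\vartheta\eta^2r,\ |t-r/2|\le r/8\}.$$

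It is supported on both manifolds. The laws $\mu=(1-\vartheta)\pi+\vartheta\mu_f$ and $\mu'=(1-\vartheta)\pi+\vartheta\mu_g$ satisfy the density bounds.

By (7), both $T^1$ and $T^2$ order two points of the slab as $t$ does, unless $|t-t'|\le C\vartheta r$. In the slab, $s$ is independent of the other coordinates of $w$. So every signed coordinate of $f^{-1}$ disagrees with the order of $s$ with probability at least $\frac12-C\vartheta$. Now apply (8). ∎

## 6 Conclusion

Among regular, nearly isometric decoders, α-structures and β-structures are both identifiable, but their sample complexities differ exponentially in $r$. For β-structures in ambient dimension at least $K+6$, the best error at polynomial sample sizes has order $\varepsilon^2$ when $r$ is large.

We have not determined how the exponent depends on $\varepsilon$: it lies between $c\varepsilon r$ and $Cr$. Our lower bound also does not cover smaller ambient dimensions, or models that additionally require exactly independent latents. The theorems of Pan et al. make no independence assumption.

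## Supplementary Material

### A Proof of Proposition 1

Subtract $(a_0,b_0)$ from $(a,b)$ and divide by $E$, so that the equations involve $\Phi_E$. Superscripts $\mathrm L,\mathrm R,\mathrm B,\mathrm T$ denote the left, right, bottom and top edge data. These depend smoothly on $\lambda$ in a full neighbourhood of $0$. At $\lambda=0$ they are the boundary values of the solution $(a,b,\gamma)=(\psi(t),\psi(s),0)$.

**Step 1: solving from two edges.** For small $\gamma\in\mathcal X$, consider

$$a=a^{\mathrm L}(t)+\int_0^s\Phi_E(\gamma,b_s)\,ds',\qquad b=b^{\mathrm B}(s)+\int_0^t\Phi_E(\gamma,a_t)\,dt'.\tag{9}$$

The right sides are smooth maps into $\mathcal X$. Indeed, the first integrand is a smooth composition in the Banach algebra with $m-1$ derivatives in $s$ and $m$ in $t$, and integration restores the lost derivative. The second is symmetric. The conditions on $I_0$ persist because $\Phi_E(\gamma,0)=0$.

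At $E=0$ and $\gamma=0$, the integrals vanish for all $(a,b)$. The implicit function theorem therefore gives a solution depending smoothly on $(\lambda,\gamma)$. Its derivative at the origin in a direction $\dot\gamma$ is

$$\dot a=-\int_0^s\dot\gamma(s',t)\psi'(s')\,ds',\qquad\dot b=-\int_0^t\dot\gamma(s,t')\psi'(t')\,dt'.\tag{10}$$

**Step 2: steering up to one scalar.** Let $\mathcal Y$ be the space of $C^m$ functions on $[0,1]$ that vanish on $I_0$. Choose an open interval $I_1$ on which $\psi'\ne0$. Choose smooth $\varphi^\pm$, compactly supported in $I_1\times(\frac12,\frac78)$, with

$$\iint\varphi^\pm_s\varphi^\pm_t=\pm1.$$

A suitably normalized cutoff times $\sin(N(s\pm t))$, with $N$ large, will do. For either choice $\varphi$, let $H=-\varphi_s/\psi'(s)$, extended by zero. Use the control

$$\gamma=\gamma_\lambda+u(s)\psi'(t)+\psi'(s)v(t)+\xi H,$$

where $u,v\in\mathcal Y$, $\int u\psi'=0$, $\xi\in\mathbb R$, and

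$$\gamma_\lambda=(1-\theta(t))\gamma^{\mathrm B}(s)+\theta(t)\gamma^{\mathrm T}(s)+(1-\theta(s))\gamma^{\mathrm L}(t)+\theta(s)\gamma^{\mathrm R}(t).$$

This $\gamma$ has the prescribed values on all four edges. By (5) and (9), $a$ and $b$ have the prescribed values on the left and bottom edges.

Let $\Pi y=y-y(1)\theta$. With one more unknown $\omega\in\mathbb R$, impose the following equations in $\mathcal Y$:

$$\Pi\big(a(1,\cdot)-a^{\mathrm R}\big)-\omega\psi'=0,\qquad\Pi\big(b(\cdot,1)-b^{\mathrm T}\big)=0.\tag{11}$$

By (10), their derivative in $(u,v,\omega)$ at the origin is

$$(u,v,\omega)\mapsto\Big(-v-\omega\psi',\ -u-\psi'\!\int v\psi'\Big).$$

This is an isomorphism. The unique preimage of $(y_1,y_2)$ is

$$\omega=\int(y_2-y_1)\psi',\qquad v=-y_1-\omega\psi',\qquad u=-y_2+\psi'\!\int y_2\psi'.$$

So (11) determines $u,v,\omega$ as smooth functions of $(\lambda,\xi)$ near $0$.

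**Step 3: removing the scalar.** Write $a=\psi(t)+\tilde a$ and $b=\psi(s)+\tilde b$. Since $H\psi'(t)=0$, the variation $\dot\gamma=H$ in (10) gives $(\dot a,\dot b)=(\varphi,0)$. This vanishes on the boundary, so the $\xi$-derivatives of $u,v,\omega$ vanish at the origin. Consequently, in $\mathcal X$,

$$\gamma=\xi H+O(|\lambda|+\xi^2),\quad\tilde a=\xi\varphi+O(|\lambda|+\xi^2),\quad\tilde b=O(|\lambda|+\xi^2).\tag{12}$$

The functions $a^{\mathrm L},a^{\mathrm R},b^{\mathrm B},b^{\mathrm T}$ lie in the span of $1,\theta,\psi$, which is orthogonal to $\psi'$. Hence (11) gives the exact identity

$$\omega=\iint\big(\psi'(t)a_s-\psi'(s)b_t\big).$$

Substitute $a_s=\Phi_E(\gamma,b_s)$ and $b_t=\Phi_E(\gamma,a_t)$, using (4). The two terms $\gamma\psi'(s)\psi'(t)$ cancel. The leading terms in $E$ are multiples of $\psi'(t)\psi'(s)^2$ and $\psi'(s)\psi'(t)^2$, which integrate to zero. As $|E|\le|\lambda|$,

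$$\omega=\iint\gamma\big(\psi'(s)\tilde a_t-\psi'(t)\tilde b_s\big)+O(|\lambda|^2+|\lambda||\xi|).$$

Inserting (12) yields

$$\omega(\lambda,\xi)=-\xi^2\iint\varphi_s\varphi_t+O(|\lambda|^2+|\lambda||\xi|+|\xi|^3).$$

The value $\omega(\lambda,0)$ does not depend on $\varphi$. Use $\varphi^+$ if this value is nonnegative, and $\varphi^-$ otherwise. For a large constant $M$ and small $|\lambda|$, the first term dominates at $\xi=M|\lambda|$. The intermediate value theorem gives $\xi\in[0,M|\lambda|]$ with $\omega=0$. Then (12) gives the required estimate.

**Step 4: the last corner.** Now (11) says that $a(1,\cdot)=a^{\mathrm R}+x\theta$ and $b(\cdot,1)=b^{\mathrm T}+y\theta$ for small numbers $x,y$. Subtracting the equations along the top edge gives

$$x=\int_0^1\big[\Phi_E(\gamma^{\mathrm T},(b^{\mathrm T})'+y\theta')-\Phi_E(\gamma^{\mathrm T},(b^{\mathrm T})')\big]\,ds.$$

Here $\partial_p\Phi_E=O(|\lambda|)$, so $|x|\le|y|/2$. Symmetrically, $|y|\le|x|/2$. Thus $x=y=0$. By (9), also $a(\cdot,1)=a^{\mathrm T}$ and $b(1,\cdot)=b^{\mathrm R}$.

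**Step 5: smoothness.** Put $p=b_s$ and $q=a_t$. Cross-differentiation gives

$$p_t=\partial_\gamma\Phi_E(\gamma,q)\gamma_s+\partial_p\Phi_E(\gamma,q)q_s,\qquad q_s=\partial_\gamma\Phi_E(\gamma,p)\gamma_t+\partial_p\Phi_E(\gamma,p)p_t,$$

where $\partial_p$ denotes the derivative in the second argument. Since $\partial_p\Phi_E$ is small, these can be solved as

$$p_t=\mathcal P(p,q,\gamma,\gamma_s,\gamma_t),\qquad q_s=\mathcal Q(p,q,\gamma,\gamma_s,\gamma_t),\tag{13}$$

with $\mathcal P,\mathcal Q$ smooth and $\mathcal P=-q\gamma_s$ at $E=\gamma=0$.

For fixed $s$, the first equation is an ODE in $t$ with initial value $(b^{\mathrm B})'(s)$. With $v$ held fixed, its solution in $C^0[0,1]$ depends smoothly on

$$(s,\ q(s,\cdot),\ u(s),\ u'(s))\in\mathbb R\times C^0[0,1]\times\mathbb R^2.$$

The derivative of its final value in $u'(s)$ is $-\int\psi'^2+O(|\lambda|)\ne0$. So the condition $p(s,1)=(b^{\mathrm T})'(s)$ locally expresses $u'(s)$ as a smooth function of $(s,q(s,\cdot),u(s))$.

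Together with the second equation in (13), this is a smooth ODE for $s\mapsto(q(s,\cdot),u(s))$ in $C^0[0,1]\times\mathbb R$. Hence $u$ is smooth, and all pure $s$-derivatives of $p$ and $q$ are continuous. By symmetry, $v$ is smooth and all pure $t$-derivatives are continuous. Then $\gamma$ is smooth, and (13) gives the mixed derivatives by induction. ∎

### B Proof of Proposition 2

Write $\|\cdot\|_j$ for the norm of the bounded Hölder space $C^{j,1/2}(\mathbb R^2)$. The operator $\Lambda=(1-\Delta)^{-1}$ commutes with derivatives. By Schauder's estimate, it is bounded from $C^{0,1/2}$ to $C^{2,1/2}$. The product rule gives

$$(1-\Delta)(y_i\cdot y_j)=U_{ij}-\partial_i(\Delta y\cdot y_j)-\partial_j(\Delta y\cdot y_i),$$

where $U_{ij}=y_i\cdot y_j+2\Delta y\cdot y_{ij}-2\sum_ly_{il}\cdot y_{jl}$. So the required equation $W_i\cdot y_j+W_j\cdot y_i+y_i\cdot y_j=A_{ij}$ follows from

$$W_i\cdot y=\Lambda(\Delta y\cdot y_i),\qquad2W_{ij}\cdot y=\Lambda U_{ij}-A_{ij}.$$

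The five vectors $W_1,W_2,W_{11},W_{12},W_{22}$ are periodic and everywhere independent. Taking $y$ in their span turns this system into $y=\mathcal LA+\mathcal B(y,y)$. Here $\mathcal L$ is linear, $\mathcal B$ is bilinear, and both are bounded on $C^{j,1/2}$ for every $j\ge2$.

For small $\|A\|_k$, iteration from $0$ converges by contraction to a solution with $\|y\|_k\le C\|A\|_k$. For $j\ge3$, Leibniz's rule gives

$$\|\mathcal B(y,y)\|_j\le C\|y\|_2\|y\|_j+C_j\|y\|_{j-1}^2,$$

with $C$ independent of $j$. For small $A$, the iterates satisfy $C\|y\|_2\le\frac12$. By induction on $j$, they are bounded in every $C^{j,1/2}$, so the limit is smooth. ∎

### C Proof of Theorem 2

We may assume that $0<\delta\le c$. Larger $\delta$ is trivial because $|f-g|\le Cr$, and $\delta=0$ follows by a limit. Put $\rho=\delta^{1/3}$.

Choose maps $S,S':\mathcal Z\to\mathcal Z$ with $|f(Sw)-g(w)|\le\delta$ and $|g(S'z)-f(z)|\le\delta$. Then

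$$\big||Sw-Sw'|-|w-w'|\big|\le3\varepsilon|w-w'|+3\delta,\qquad|S'Sw-w|\le3\delta,\tag{14}$$

and likewise with $S$ and $S'$ exchanged.

**Step 1: matching faces.** Let $w$ lie on a face of dimension $d<K$, and put $\ell=C_1\delta$ for a large constant $C_1$. We claim that at most $d$ coordinates of $Sw$ are farther than $\ell$ from $\{0,r\}$.

Otherwise, for $d+1$ indices $i$, define $v_i^\pm=(S'(Sw\pm\ell e_i)-w)/\ell$. By (14), their Gram matrix is within $O(\varepsilon+1/C_1)$ of that of the vectors $\pm e_i$. In particular, $v_i^++v_i^-$ is small. In each coordinate fixed on the face, $v_i^+$ and $v_i^-$ have the same weak sign, so both are small there. Thus $d+1$ nearly orthonormal vectors lie near a $d$-dimensional subspace, which is impossible.

Taking $d=0$, each vertex is sent within $C\delta$ of a vertex. Distances between vertices have the form $r\sqrt j$, so (14) forces the induced vertex map to preserve distances. It is therefore a symmetry of the cube. After composing $g$ with a symmetry, assume it is the identity. The formula $2rz^j=|z|^2-|z-re_j|^2+r^2$ and (14) then give $|Sw-w|\le r/10$ for all $w$. The same holds for $S'$.

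We now show by induction on $d$ that $S$ and $S'$ send each $d$-face within $C\delta$ of itself. Consider the points $w$ of a $d$-face at distance more than $C_2\delta$ from its boundary, with $C_2$ large. The induction hypothesis for $S'$ and (14) put $Sw$ at distance at least $C_2\delta/2$ from all faces of lower dimension. By the claim, $Sw$ is within $C\delta$ of a $d$-face.

That face cannot change when $w$ moves by at most $\delta$, since a point near two distinct $d$-faces is near a lower-dimensional face. At the centre it is the original face, since $|Sw-w|\le r/10$. The remaining points of the face are covered by (14), and $S'$ is treated symmetrically.

**Step 2: the $\varepsilon^2$ bound.** The diagonal entries of $(J_f^\top J_f)^{-1}$ are $1+O(\varepsilon^2)$. Hence $|x^j|\le(1+\nu)|J_fx|$ for all $x$, where $\nu=C\varepsilon^2$ in general and $\nu=0$ on $\Theta_\perp$.

Join the facet $\{w^j=0\}$ to $w$ in direction $j$, using at most $r/\rho+1$ steps of length at most $\rho$. Suppose a step has length $l$ and its endpoints are sent by $S$ to $z,z'$. Since $g$ has unit speed,

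$$|J_f(z)(z'-z)|\le|f(z')-f(z)|+C\rho^2\le l+C\rho^2.$$

Summing, and using Step 1 at the facet, gives $(Sw)^j\le w^j+C(\nu+\rho)r$. Starting from the opposite facet gives the reverse inequality. Thus $|f-g|\le C(\nu+\rho)r$. This proves the first bound and the assertion for $\Theta_\perp$.

**Step 3: matching axes.** By Step 1, $g(se_j)=f(\tau(s)e_j)+O(\delta)$ for some $\tau(s)\in[0,r]$ with $\tau(0)=O(\delta)$. For $|s'-s|\le\rho$, Taylor's formula gives

$$(s'-s)\,g_j(se_j)=(\tau(s')-\tau(s))\,f_j(\tau(s)e_j)+O(\rho^2).$$

Both tangent vectors have length one. Taking $|s'-s|=\rho$ shows that $g_j(se_j)=\pm f_j(\tau(s)e_j)+O(\rho)$. The sign cannot change in a step of size at most $\delta$. It is positive at $s=0$, because $\tau(\rho)\ge0$.

Therefore $\tau(s')-\tau(s)=s'-s+O(\rho^2)$, and summing gives $|\tau(s)-s|\le C\rho r$. With $y=f-g$, we obtain

$$|y(se_j)|+|y_j(se_j)|\le C\rho r.\tag{15}$$

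On $\Theta_\alpha$ we have $y(w)=\sum_jy(w^je_j)-(K-1)y(0)$, which proves the assertion for that class.

**Step 4: the exponential bound.** Let $N_z$ be the normal projector of $f$ at $z$, and let $J_f^+$ be the pseudoinverse of its Jacobian there. Define

$$B_z(x,x')=N_z\,f''(z)(J_f^+x,J_f^+x').$$

This form is bounded and Lipschitz in $z$, since $k\ge3$. For $x=f(z')-f(z)$, Taylor's formula gives $N_zx=\frac12B_z(x,x)+O(|z'-z|^3)$.

Take $z=Sw$ and $z'=S(w+\rho\zeta)$. Here $\zeta$ ranges over a unit cube with a vertex at $0$, oriented so that $w+\rho\zeta\in\mathcal Z$. Expanding $g$ at $w$ and using $\delta=\rho^3$ yields

$$\rho N_zJ_g\zeta+\tfrac12\rho^2\big[N_zg''(\zeta,\zeta)-B_z(J_g\zeta,J_g\zeta)\big]=O(\rho^3).$$

The coefficients of this polynomial are therefore $O(\rho^3)$. The linear coefficients show that the two tangent spaces are $O(\rho^2)$ apart. For $i\ne j$, the vector $g_{ij}$ is normal to $\mathcal M_g$, so the quadratic coefficients give

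$$g_{ij}(w)=B_{Sw}(g_i,g_j)+O(\rho).$$

Also $f_{ij}(w)=B_w(f_i,f_j)$ and $|Sw-w|\le C(|y(w)|+\delta)$. Hence

$$|y_{ij}|\le C(\rho+|y|+|J_y|)\qquad(i\ne j).$$

Let $M(u)$ be the maximum of $|y|+|J_y|$ over $\{w\in\mathcal Z:\sum_jw^j\le u\}$. Integrate $y$ along an increasing coordinate path from $0$. Integrate $y_j$ from $w^je_j$ in the other coordinate directions. With (15), this gives

$$M(u)\le C\rho r+C\int_0^uM.$$

Grönwall's inequality yields $M(Kr)\le C\rho re^{Cr}$. ∎

### D Proof of (2)

Let $\Theta$ be any of the three classes. We may assume $\delta_n\le c$, since rank errors are at most one.

Partition $\mathcal Z$ into at most $n/(4\log n)$ equal cubes of side $O(\delta_n)$. Each has probability at least $2\log n/n$. With probability at least $1-1/n$ every cube is sampled, and the sample is then within Hausdorff distance $C\delta_n$ of $\mathcal M_f$.

Fix a countable subset of $\Theta$ that is dense in the uniform norm. Let $g$ be its first member whose manifold is within Hausdorff distance $2C\delta_n$ of the sample, or a default member if there is none. Let $\hat h(x)$ be a measurable choice of minimizer of $|g(w)-x|$ over $\mathcal Z$.

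On the above event, Thm. 2 gives a symmetry $\sigma$ with $|f-g\circ\sigma|\le br$, where $b$ is the relevant bound at $\delta=3C\delta_n$. Consequently,

$$|\hat h(f(z))-\sigma(z)|\le4br.$$

After matching coordinates by $\sigma$, a pair can be wrongly ordered in factor $j$ only if $|z^j-z'^j|\le8br$. This has probability $O(b)$. The failure event adds at most $1/n\le C\delta_n^{1/3}$. ∎
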